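# Dimension-Free Generalization under the Łojasiewicz Gradient Inequality: Optimal Rates and a Threshold at Exponent 3/4

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Yang, Hayou and Li (2022) bound the test error of gradient flow when a Łojasiewicz gradient inequality with exponent $\theta\in[1/2,1)$ holds along the training path. Their bound is of order $n^{-1/2}$ and contains a term that grows with the size of the model. For smooth models, we prove a high-probability bound that depends on neither the dimension nor the architecture. The inequality is needed only on the observed path.

When training reaches zero loss, we determine the optimal dimension-free test error for every $\theta\ne3/4$. It is $\Theta(1/n)$ for $\theta<3/4$ and $\Theta\big((\log n)^{-4(1-\theta)/(4\theta-3)}\big)$ for $\theta>3/4$. At $\theta=3/4$ the rate is polynomial, and we determine its exponent within a factor of two. Without a bound on smoothness, no dimension-free guarantee exists.

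## 1 Introduction

A training run shows how fast the empirical loss decreases. What does this speed imply about the loss on new data?

Liu et al. (2022) address this question through the *Uniform-LGI*, a Łojasiewicz gradient inequality along the optimization path. They consider models
$$f(w,x)=\Psi(\alpha_1^\top x,\dots,\alpha_p^\top x,\beta_1,\dots,\beta_q).$$
The inequality bounds the length of the path by an explicit number $R$. Their main result, Theorem 2.3 of their paper, then bounds the generalization gap, with probability $1-\delta$, by
$$\frac{2\sqrt2\,L\,\|L_\Psi\|\,R}{\sqrt n}+3B\sqrt{\frac{3(p+q)+\log(4/\delta)}{2n}}.\tag{1}$$
Here $L$ and $B$ bound the Lipschitz constant and the values of the loss, and $L_\Psi$ is the vector of coordinatewise Lipschitz constants of $\Psi$.

This bound has two limitations. It is vacuous once $p+q\ge n$, as happens for wide networks. Also, its dependence on $n$ is the same for every $\theta$. The argument treats all points of a ball around the initialization as possible outputs of training. We show that paths generated by different samples stay much closer to each other than the radius of that ball.

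**Contributions.**

- We prove that paths satisfying the Uniform-LGI concentrate in a thin tube, uniformly in time and in every dimension (Theorem 2.3).
- We replace the term $\sqrt{(p+q)/n}$ in (1) by a dimension-free remainder (Theorem 2.4). For $\theta<3/4$ and zero limiting loss, the remainder is $O(1/n)$, and so is the final test error.
- We prove matching lower bounds on both sides of $\theta=3/4$ (Theorem 2.6).

We drop the structural assumption on $f$. In exchange, we assume that $f$ is smooth in its parameters and that the loss is smooth and convex in the prediction. The assumption on $f$ excludes ReLU networks, but Theorem 2.6 shows that it cannot simply be omitted.

## 2 Main Results

### 2.1 Setup and Notations

Let $S=(z_1,\dots,z_n)$, with $z_i=(x_i,y_i)$, be drawn i.i.d. from $\mathcal D$. We write $P_n$ for the empirical mean, $P$ for the mean under $\mathcal D$, and $\|h\|_n=(P_nh^2)^{1/2}$. The parameter $w$ ranges over a Euclidean space of arbitrary dimension. Starting from a fixed $w^{(0)}$, we run
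$$\frac{dw^{(t)}}{dt}=-\nabla\mathcal L_n(w^{(t)}),\qquad \mathcal L_n(w)=P_n\,\ell(f(w,x),y).$$

Fix $c>0$, $\theta\in[1/2,1)$, $M>0$ and $\bar M\ge0$. These numbers may depend on $n$.

**Definition 2.1 (Uniform-LGI event).** Let $\mathcal A$ be the set of samples for which the flow exists for all time, $\mathcal L_n(w^{(0)})\le M$, the limit $\mathcal L_\infty=\lim_t\mathcal L_n(w^{(t)})$ is at most $\bar M$, and
$$\|\nabla\mathcal L_n(w^{(t)})\|\ge c\,\big(\mathcal L_n(w^{(t)})-\mathcal L_\infty\big)^\theta\qquad\text{for all }t\ge0.$$

We assume nothing about the probability of $\mathcal A$ or about the population gradient flow.

Let $\Phi$ solve $\Phi'=-c^2\Phi^{2\theta}$ with $\Phi(0)=M$, and define
$$\Lambda(t)=\frac{\Phi(t)^{1-\theta}}{c(1-\theta)},\qquad r=\Lambda(0),\qquad \rho(t)=\sqrt{2(\bar M+\Phi(t))},\qquad J(T)=\int_0^T\rho(t)\,dt.$$
The classical Łojasiewicz argument (Liu et al., 2022, Theorem 2.2 and its proof) shows that, on $\mathcal A$, the path converges to a point $w^{(\infty)}$ and
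$$2\mathcal L_n(w^{(t)})\le\rho(t)^2,\qquad \int_t^\infty\|\dot w^{(s)}\|\,ds\le\Lambda(t).\tag{2}$$

**Assumption 2.2.** For every $y$, the function $\ell(\cdot,y):\mathbb R\to[0,\infty)$ is convex and has a $1$-Lipschitz derivative $\ell'$. For every $x$, on the closed ball $\mathcal B$ of radius $2r$ around $w^{(0)}$, the gradient $\nabla f(\cdot,x)$ has norm at most $G$ and is $\beta$-Lipschitz.

As in Liu et al. (2022), we measure performance by an evaluation loss $\tilde\ell$ that takes values in $[0,B]$ and is $L$-Lipschitz in its first argument. Its empirical and population risks are $\tilde{\mathcal L}_n$ and $\tilde{\mathcal L}_{\mathcal D}$. This covers $\ell$ itself whenever $\ell$ has these bounds on an interval containing the predictions made on $\mathcal B$. We write
$$\operatorname{gap}(w)=\big|\tilde{\mathcal L}_{\mathcal D}(w)-\tilde{\mathcal L}_n(w)\big|.$$

### 2.2 Optimization and Generalization Results

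Fix $\delta\in(0,1)$ and any $T\in[0,\infty]$ with $J(T)<\infty$. Set
$$\lambda=\log\frac8\delta,\qquad \nu=\sqrt{\frac\lambda n},\qquad \varrho=2\Lambda(T)+C_0\,G\,\nu\,J(T)\,e^{\beta J(T)},\tag{3}$$
where $C_0=1400$. The number $T$ is a free parameter of the analysis and does not limit the training time.

**Theorem 2.3 (Optimization paths).** Under Assumption 2.2, there is an event $\mathcal E$ of probability at least $1-\delta/4$ such that
$$\sup_{t\in[0,\infty]}\|w^{(t)}(S)-w^{(t)}(S')\|\le\varrho\qquad\text{for all }S,S'\in\mathcal A\cap\mathcal E.$$

The proof is in Appendix A. The choice $T=0$ gives the diameter $2r$ that follows from path length alone. With the other constants fixed, a slowly growing $T$ gives $\varrho\to0$ as $n\to\infty$, for every $\theta$ and $\bar M$.

**Theorem 2.4 (Generalization).** Let Assumption 2.2 hold.

**(a)** Fix $R\in[0,r]$. With probability at least $1-\delta$, if $S\in\mathcal A$, then for all $t\in[0,\infty]$ at which the length travelled is at most $R$,
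$$\operatorname{gap}(w^{(t)})\le\frac{2LGR}{\sqrt n}+B\nu+\frac{2L(G+\beta R)\varrho}{\sqrt n}+L\beta\varrho^2.$$

**(b)** Fix $t\in[0,\infty]$. With probability at least $1-\delta$, if $S\in\mathcal A$, then
$$\operatorname{gap}(w^{(t)})\le2\nu\sqrt{B\,\tilde{\mathcal L}_n(w^{(t)})}+8B\nu^2+6LG\varrho\,\nu+L\beta\varrho^2.$$

The proof is in Appendix B.

Part (a) is the counterpart of (1). For the models in (1) with $\|x\|\le1$, we have $G\le\|L_\Psi\|$ when both are computed on the same region. If $\bar M=0$, the first point with loss $\varepsilon\mathcal L_n(w^{(0)})$ is covered by $R=(1-\varepsilon^{1-\theta})r$, which is the radius of Liu et al. The choice $R=r$ covers the whole path. The terms containing $\varrho$ take the place of $\sqrt{(p+q)/n}$.

When $\bar M=0$, the substitution $h=\Phi(t)$ gives
$$J(T)=\frac{\sqrt2}{c^2}\int_{\Phi(T)}^M h^{1/2-2\theta}\,dh.\tag{4}$$
Thus $J(\infty)$ is finite exactly when $\theta<3/4$. Taking $T=\infty$ in Theorem 2.4 gives the following.

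**Corollary 2.5 (Fast rate).** Suppose also that $\bar M=0$ and $\theta<3/4$, and put
$$J_\infty=\frac{2\sqrt2\,M^{(3-4\theta)/2}}{c^2(3-4\theta)},\qquad A=C_0GJ_\infty e^{\beta J_\infty}.$$
Then $\varrho=A\nu$, so the last two terms in Theorem 2.4(a) are $O(\lambda/n)$. If $\tilde\ell$ vanishes wherever $\ell$ does, then with probability at least $1-\delta$, $S\in\mathcal A$ implies
$$\tilde{\mathcal L}_{\mathcal D}(w^{(\infty)})\le\big(8B+6LGA+L\beta A^2\big)\frac{\log(8/\delta)}{n}.$$

### 2.3 Optimality

Take $\ell(a,y)=(a-y)^2/2$, $\tilde\ell(a,y)=\min\{1,|a-y|\}$, $M=1/2$ and $\bar M=0$. Fix $c,\beta>0$ and $G\ge4c$. Define
$$\mathfrak R_n=\sup\ \mathbb E\big[\mathbf 1_{\mathcal A}\,\tilde{\mathcal L}_{\mathcal D}(w^{(\infty)})\big],$$
where the supremum is over all dimensions, initializations, distributions and models satisfying Assumption 2.2.

**Theorem 2.6 (Threshold at $3/4$).** The following hold as $n\to\infty$, with implied constants depending only on $c,\theta,G,\beta$.

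1. If $\theta<3/4$, then $\mathfrak R_n=\Theta(1/n)$.
2. If $\theta=3/4$ and $\kappa=2\sqrt2\,\beta/c^2$, then
$$n^{-\min\{1,\,2/(2\kappa+1)\}-o(1)}\le\mathfrak R_n\le n^{-1/(2\kappa+1)+o(1)}.$$
3. If $\theta>3/4$, then $\mathfrak R_n=\Theta\big((\log n)^{-4(1-\theta)/(4\theta-3)}\big)$.
4. If $c\le1/10$ and we instead let $\beta=2\log n$, then $\mathfrak R_n\ge\frac12\min\{1,G/8\}$ for every $\theta$ and all large $n$.

The proof is in Appendix C. In the lower bounds, $\mathbb P(\mathcal A)$ can be arbitrarily close to one, and the models can be written in the form required by (1).

In part 4, the quantity $LGr/\sqrt n$ tends to zero while the test error does not. Hence $p+q$ cannot be deleted from (1) without a further hypothesis. Part 4 also shows that the constant in Corollary 2.5 must grow exponentially in $\beta$.

## 3 Applications

### 3.1 Linear and Kernel Regression

Let $f(w,x)=w^\top\varphi(x)$ with $\|\varphi(x)\|\le1$. Use the squared loss, and let $\tilde\ell(y,y)=0$. Then $G=1$ and $\beta=0$.

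Suppose that the sample can be interpolated, that $\mathcal L_n(w^{(0)})\le M$, and that the nonzero eigenvalues of $P_n\varphi\varphi^\top$ are at least $c^2/2$. Such a sample lies in $\mathcal A$ with $\theta=1/2$ and $\bar M=0$. Theorem 2.4(b), with the better of $T=0$ and $T=\infty$, gives
$$\tilde{\mathcal L}_{\mathcal D}(w^{(\infty)})=O\Big(B\nu^2+L\sqrt M\,\min\Big\{\frac\nu c,\frac{\nu^2}{c^2}\Big\}\Big).$$

**Comparison.** At fixed confidence, (1) gives $O(B\nu+L\sqrt M\,\nu/c)$. The new bound is never of larger order, and it squares the factor $\nu/c$ whenever that factor is below one.

### 3.2 Deep Neural Networks

Let $h_0=x$ with $\|x\|\le1$, let $h_k=\sigma_k(W_kh_{k-1})$, and let $f(w,x)=h_K\in\mathbb R$. All layers are trained. The activations act coordinatewise, are $C^2$, and satisfy $\sigma_k(0)=0$ and $|\sigma_k'|,|\sigma_k''|\le1$. Examples are $\tanh$ and the identity.

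**Proposition 3.1.** Put $b=\max\{1,\ 2r+\max_k\|W_k^{(0)}\|_{\rm op}\}$. For all widths, this model satisfies Assumption 2.2 with $G=Kb^{K-1}$ and $\beta=K^3b^{2K}$.

The proof is in Appendix D.

**Comparison.** For two layers of width $m$, the bound (1) contains a term of order $\sqrt{m/n}$. With more layers, $p+q$ counts every weight outside the first layer. Theorem 2.4 depends on the network only through its depth, its initial spectral norms and the constants in Definition 2.1. It requires neither random initialization nor the neural tangent kernel regime.

## 4 Related Works

**Generalization under gradient inequalities.** Charles and Papailiopoulos (2018) and Lei and Ying (2021) obtain stability bounds from the Polyak–Łojasiewicz condition on the empirical landscape. Foster et al. (2018) assume a gradient inequality for the population risk. We follow Liu et al. (2022) in assuming it only along the empirical path.

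**Bounds for neural networks.** Wang and Ma (2022) give width-free trajectory bounds for homogeneous activations. Lei and Xie (2026) give initialization-dependent bounds for shallow networks. Both cover ReLU and have rate $n^{-1/2}$.

Richards and Rabbat (2021) and Richards and Kuzborskij (2021) control stability through negative curvature. Taheri and Thrampoulidis (2023) bound this curvature by the loss and obtain $\tilde O(1/n)$ expected test loss for logistic-type losses. Taheri et al. (2024) treat deep networks. The network results in this line use a width condition to make the curvature small. Ours hold with high probability for any $\beta$.

**Concentration of trajectories.** The idea of applying uniform convergence around a deterministic trajectory is due to Amir et al. (2022), in the convex setting. Li and Giessing (2026) prove a time-uniform central limit theorem when the population flow is eventually contractive. They also control a one-parameter class by its arc length, as we do in Appendix B.

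The closest dynamical analysis is that of Glasgow and Bruna (2026), who compare shallow networks with their mean-field limit. They use integrability of the square root of the mean-field loss, which corresponds to $\theta<3/4$, and end the comparison at a finite time. We use both ideas. Their full rate requires loss decay $t^{-6}$, which corresponds to $\theta\le7/12$. Our hypothesis concerns the empirical path of a general model, and we reach the optimal sample rate for every $\theta<3/4$.

Chen et al. (2025) give a finite-horizon bound through the loss path kernel. Their nonconvex statement includes a branch that implies a gap of $O(\sqrt{t/n})$ at time $t$. Remark C.1 shows that this branch cannot hold with constants depending only on Lipschitz and smoothness bounds.

**Lower bounds.** Using exponentially many coordinates to force overfitting goes back to Shalev-Shwartz et al. (2010). Schliserman et al. (2024) encode the sample in the iterates of a nonsmooth convex problem. Our construction adapts these ideas to a smooth flow that obeys the Uniform-LGI.

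## 5 Conclusion

For smooth models, the Uniform-LGI implies generalization in every dimension. At zero training loss, the optimal rate changes from $1/n$ to a power of $1/\log n$ as $\theta$ crosses $3/4$. The exact exponent at $\theta=3/4$ remains open. We have not treated discrete-time algorithms. Our lower bounds use specially built models, so particular architectures may behave better above the threshold.

## A Proof of Theorem 2.3

We use Bernstein's inequality in Hilbert space (Pinelis, 1994, Theorem 3.4) in the following form. Suppose $\|X(z)\|\le b$ and $P\|X\|^2\le\sigma^2$, and put $\omega=\sqrt{s/n}$ for $s>0$. Then, with probability at least $1-2e^{-s}$,
$$\|(P_n-P)X\|\le2\sigma\omega+2b\omega^2.$$
It has the following standard empirical version.

**Lemma A.1.** Let $h$ be a scalar function with $|h|\le\tau$, and let $g$ be a vector function with $\|g\|\le G$. With probability at least $1-4e^{-s}$,
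$$\|(P_n-P)(hg)\|\le2G\|h\|_n\,\omega+8G\tau\omega^2.$$

*Proof.* Let $\sigma^2=Ph^2$. Bernstein's inequality for $h^2$ gives $\sigma^2\le\|h\|_n^2+2\tau\sigma\omega+2\tau^2\omega^2$, so $\sigma\le\|h\|_n+3\tau\omega$. Substitute this into the bound $2G\sigma\omega+2G\tau\omega^2$ for $hg$. ∎

We now prove the theorem. The case $T=0$ follows from (2), so let $T>0$. Put $C_1=140$ and
$$K=e^{\beta J(T)},\qquad I=\int_0^T\rho\,e^{-\beta J}dt,\qquad \Delta_*=2C_1G\nu KI,\qquad T_1=\frac1{2(C_1G\nu K)^2}.$$
Since $J'=\rho$, we have $I\le J(T)$ and $\beta I\le1$. If $\Delta_*\ge r$, then $\varrho\ge2r$ and (2) again suffices. Assume therefore that $\Delta_*<r$.

**Step 1: a deterministic reference curve.** Rare points with large residuals can move the population flow far from the empirical one, so we clip them. Let $\psi_t(w,z)$ be the projection of $\ell'(f(w,x),y)$ onto $[-\rho(t)/\nu,\rho(t)/\nu]$. Define
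$$\dot u=-P\big[\psi_t(u,z)\nabla f(u,x)\big],\qquad u(0)=w^{(0)}.$$
On $\mathcal B$ this field is bounded, continuous in $t$ and Lipschitz in $u$. Hence $u$ is defined up to the time $T_e\in(0,\infty]$ at which it first reaches the boundary of $\mathcal B$. The time $T_2=\min\{T,T_1,T_e\}$ is deterministic and finite.

**Step 2: the event $\mathcal E$.** For $t\le T_2$, write $\psi^u=\psi_t(u(t),\cdot)$ and
$$Z_t=\frac{\|(P_n-P)[\psi^u\nabla f(u(t),\cdot)]\|}{G\nu\,(\|\psi^u\|_n+\rho(t))}.$$
Lemma A.1 with $s=\lambda x$ and $\tau=\rho(t)/\nu$ gives $\mathbb P(Z_t>8x)\le4e^{-\lambda x}$ for $x\ge1$. Consequently
$$\mathbb E(Z_t/8)^{2\lambda}\le1+4\Gamma(2\lambda+1)\lambda^{-2\lambda}\le5\cdot4^\lambda.$$
Since $\lambda\ge2$, this gives $\|Z_t\|_{L^{2\lambda}}\le24$. Thus $\|Z_t^2\|_{L^\lambda}\le576$ and $\|2Z_t+1\|_{L^\lambda}\le49$.

Let $\mathcal E$ be the event on which
$$\int_0^{T_2}Z_t^2\,dt\le C_1^2T_1,\qquad \int_0^{T_2}(2Z_t+1)\rho\,e^{-\beta J}dt\le C_1I.\tag{5}$$
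By Minkowski's inequality, each right side is at least $e$ times the $L^\lambda$ norm of the corresponding left side. Markov's inequality gives $\mathbb P(\mathcal E^c)\le2e^{-\lambda}=\delta/4$.

**Step 3: a differential inequality.** Fix $S\in\mathcal A\cap\mathcal E$. Write $w=w^{(t)}$, $\psi^w=\psi_t(w,\cdot)$, $\Delta=\|w-u\|$ and $D=\|\psi^w-\psi^u\|_n$. With $\ell'$ evaluated at $w$,
$$\dot w-\dot u=-P_n[(\ell'-\psi^w)\nabla f(w)]-P_n[\psi^w\nabla f(w)-\psi^u\nabla f(u)]-(P_n-P)[\psi^u\nabla f(u)].$$

A nonnegative function with a $1$-Lipschitz derivative satisfies $\ell'^2\le2\ell$. By (2), it follows that $\|\psi^w\|_n\le\|\ell'\|_n\le\rho$, and hence $\|\psi^u\|_n\le\rho+D$.

The inequality $(|a|-\tau)_+\le a^2/(4\tau)$ bounds the norm of the first term by $G\nu\rho/4$. The third term has norm at most $Z_tG\nu(2\rho+D)$.

For the second term, put $d=f(w,x)-f(u,x)$. Both $\langle\nabla f(w),w-u\rangle$ and $\langle\nabla f(u),w-u\rangle$ lie within $\beta\Delta^2/2$ of $d$. The clipped derivative is nondecreasing and $1$-Lipschitz in the prediction, so $(\psi^w-\psi^u)d\ge(\psi^w-\psi^u)^2$. Therefore
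$$\big\langle P_n[\psi^w\nabla f(w)-\psi^u\nabla f(u)],\,w-u\big\rangle\ge D^2-\tfrac\beta2(2\rho+D)\Delta^2.$$

Combining the three estimates gives
$$\tfrac12\tfrac d{dt}\Delta^2\le-D^2+\tfrac\beta2D\Delta^2+Z_tG\nu D\Delta+\beta\rho\Delta^2+(2Z_t+1)G\nu\rho\Delta.$$
By Young's inequality, the first three terms sum to at most $\beta^2\Delta^4/8+Z_t^2G^2\nu^2\Delta^2/2$. The function $\Delta$ is Lipschitz, and its derivative vanishes almost everywhere on its zero set. Hence, almost everywhere,
$$\dot\Delta\le\Big(\beta\rho+\frac{\beta^2\Delta^2}8+\frac{Z_t^2G^2\nu^2}2\Big)\Delta+(2Z_t+1)G\nu\rho.\tag{6}$$

**Step 4: integration.** Suppose $\Delta\le\Delta_*$ on $[0,t]$, where $t\le T_2$. By (5) and $\beta\Delta_*\le2C_1G\nu K$,
$$\int_0^t\Big(\frac{\beta^2\Delta^2}8+\frac{Z_s^2G^2\nu^2}2\Big)ds\le T_1(C_1G\nu K)^2=\frac12.$$
Grönwall's inequality applied to (6), together with (5), gives
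$$\Delta(t)\le e^{1/2}KG\nu\,C_1I<\Delta_*.$$
By continuity, $\Delta<\Delta_*$ on all of $[0,T_2]$. In particular $\|u(T_2)-w^{(0)}\|<2r$, so $T_2=\min\{T,T_1\}$.

**Step 5: the rest of the path.** By Cauchy–Schwarz, the length travelled during $[t,2t]$ is at most
$$\sqrt{t\big(\mathcal L_n(w^{(t)})-\mathcal L_n(w^{(2t)})\big)}\le\sqrt t\,\rho(t)\le\frac2{\sqrt t}\int_{t/2}^t\rho.$$
If $T_1<T$, sum this over the times $t=2^jT_1\le T$ with $j\ge0$. Together with (2), this bounds the length travelled after $T_2$ by
$$\frac{2J(T)}{\sqrt{T_1}}+\Lambda(T)=2\sqrt2\,C_1G\nu KJ(T)+\Lambda(T).$$
If $T\le T_1$, the same bound follows from (2) alone.

So at every time $t$, the point $w^{(t)}(S)$ lies within $(2+2\sqrt2)C_1G\nu KJ(T)+\Lambda(T)\le\varrho/2$ of $u(\min\{t,T_2\})$. The latter point does not depend on $S$, and the theorem follows. ∎

## B Proof of Theorem 2.4

Let $\sigma_i$ be independent random signs. For a set $\mathcal W\subseteq\mathcal B$, define
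$$Q(w)=\frac1n\sum_i\sigma_if(w,x_i),\qquad \mathcal R(\mathcal W)=\mathbb E\sup_{w\in\mathcal W}Q(w).$$

We use the Rademacher bound with contraction (Mohri et al., 2018, Theorem 3.3 and Lemma 5.7). Let $\mathcal W$ and a function $h(z)$ be deterministic. Suppose the functions $g_w(z)=\tilde\ell(f(w,x),y)-h(z)$, for $w\in\mathcal W$, take values in a common interval of length $B'$. Then, with probability at least $1-2e^{-\lambda}$,
$$\sup_{w\in\mathcal W}|(P-P_n)g_w|\le2L\,\mathcal R(\mathcal W)+B'\nu/\sqrt2.\tag{7}$$

We also use two elementary facts. First, $\nabla Q$ is $\beta$-Lipschitz on $\mathcal B$. Second, for fixed vectors $v_i$,
$$\mathbb E_\sigma\Big\|\frac1n\sum_i\sigma_iv_i\Big\|\le\frac{\max_i\|v_i\|}{\sqrt n}.\tag{8}$$

Let $\mathcal G=\mathcal A\cap\mathcal E$, which is a deterministic set of samples. If it is empty, then $\mathbb P(\mathcal A)\le\delta/4$ and both claims hold. Assume it is nonempty.

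**Part (a).** For $S_0\in\mathcal G$, let $t_R(S_0)\in[0,\infty]$ be the last time at which its path has length at most $R$. Define
$$\mathcal W(S_0)=\{w^{(t)}(S):S\in\mathcal G,\ t\le t_R(S_0)\}.$$
Let $\gamma$ parametrize the path of $S_0$ up to $t_R(S_0)$ by arc length. By Theorem 2.3, every point of $\mathcal W(S_0)$ lies within $\varrho$ of $\gamma$. Hence
$$\sup_{\mathcal W(S_0)}Q\le\sup_sQ(\gamma(s))+\varrho\sup_s\|\nabla Q(\gamma(s))\|+\frac{\beta\varrho^2}2.$$

The first supremum is at most $Q(w^{(0)})+\int\|\nabla Q(\gamma(s))\|\,ds$. By (8), its expectation is at most $GR/\sqrt n$.

The second supremum is at most $\|\nabla Q(w^{(0)})\|+\int\|\frac d{ds}\nabla Q(\gamma(s))\|\,ds$. Each map $s\mapsto\nabla f(\gamma(s),x_i)$ is $\beta$-Lipschitz, so (8) bounds the expectation by $(G+\beta R)/\sqrt n$. Therefore
$$\mathcal R(\mathcal W(S_0))\le\frac{GR+(G+\beta R)\varrho}{\sqrt n}+\frac{\beta\varrho^2}2.$$

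The sets $\mathcal W(S_0)$ increase with $t_R(S_0)$. Their union $\mathcal W$ is thus the union of a nondecreasing sequence of them, and it obeys the same bound by monotone convergence.

On $\mathcal G$, all iterates in the claim lie in $\mathcal W$. Apply (7) with $h=0$ and $B'=B$. The total failure probability is at most $4e^{-\lambda}\le\delta$.

**Part (b).** Let $\mathcal W=\{w^{(t)}(S):S\in\mathcal G\}$ and fix $\bar w\in\mathcal W$. By Theorem 2.3, $\mathcal W$ lies within distance $\varrho$ of $\bar w$. Expanding $Q$ at $\bar w$ and using (8) gives
$$\mathcal R(\mathcal W)\le\frac{G\varrho}{\sqrt n}+\frac{\beta\varrho^2}2.$$

Take $h(z)=\tilde\ell(f(\bar w,x),y)$. Then $|g_w|\le LG\varrho$, so (7) gives
$$\sup_{w\in\mathcal W}|(P-P_n)g_w|\le4LG\varrho\nu+L\beta\varrho^2.$$
By Lemma A.1, with probability at least $1-4e^{-\lambda}$,
$$|(P-P_n)h|\le2\nu\|h\|_n+8B\nu^2.$$
On $\mathcal G$ we have $\|h\|_n\le\sqrt{B\tilde{\mathcal L}_n(w^{(t)})}+LG\varrho$. Adding the two deviations proves the claim. The total failure probability is at most $(2+2+4)e^{-\lambda}=\delta$. ∎

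## C Proof of Theorem 2.6

### C.1 Upper Bounds

For $\theta<3/4$, integrate the tail bound of Corollary 2.5 over $\delta$.

For the other cases, Theorem 2.4(b) with $\delta=1/n$ gives $\mathfrak R_n=O(\varrho^2+\log n/n)$.

If $\theta=3/4$, choose $T$ with $\Phi(T)=Mn^{-2/(2\kappa+1)}$. By (4), $e^{\beta J(T)}=n^{\kappa/(2\kappa+1)}$. Hence $\varrho^2=O(n^{-1/(2\kappa+1)}\log^3n)$.

If $\theta>3/4$, choose $T$ with $\beta J(T)=\frac14\log n$. By (4), $\Phi(T)=\Theta((\log n)^{-2/(4\theta-3)})$. The second term of $\varrho$ is $n^{-1/4+o(1)}$. Hence $\varrho^2=O(\Phi(T)^{2(1-\theta)})$, which is the claimed rate.

### C.2 The Construction

The model first records the sample in a vector $v$. This excites a coordinate of $\xi$ reserved for that sample, which negative curvature then amplifies. A large value of that coordinate produces errors at the unseen inputs.

Let $y=0$ and let the input $j$ be uniform on $\{1,\dots,N\}$, where $N\ge4n^2$. The inputs of the sample are distinct with probability at least $1-n^2/(2N)\ge7/8$. In that case we identify $S$ with an $n$-element set, and a new input lies outside $S$ with probability at least $3/4$.

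The parameter is $w=(s,v,\xi)$. Here $s\in\mathbb R$, $v\in\mathbb R^N$, and $\xi$ has one coordinate for each $n$-element set $U\subset\{1,\dots,N\}$. The initialization is $(s_0,0,0)$. Put
$$k=2^{-\theta}c\le G/4,\qquad a=\frac G{8n}.$$

**Detectors.** Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,2]$, $\chi=1$ on $[3,\infty)$ and $\chi'\le2$. Fix a smooth $\eta:\mathbb R\to[0,1]$ with $\eta(0)=1$ and $\eta=0$ on $[1,\infty)$. With $m_U=\frac1n\sum_{j\in U}v_j$, define
$$V(v,\xi)=a^2\sum_U\chi\Big(\frac{m_U}a\Big)\,\eta\Big(\frac{\|v-m_U\mathbf 1_U\|^2}{a^2}\Big)\tanh\frac{\xi_U}a.$$

The $U$-th summand and its derivatives vanish outside the set
$$O_U=\{m_U>2a,\ \|v-m_U\mathbf 1_U\|<a\}.$$
On $O_U$ we have $U=\{j:v_j>a\}$, so these sets are disjoint. The linear maps $v\mapsto m_U$ and $v\mapsto v-m_U\mathbf 1_U$ have norm at most one. Hence $\|\nabla V\|\le C_2a$ and $\|\nabla^2V\|\le C_2$ for a universal constant $C_2$.

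**The model.** Let $0<b<\beta$ and $0<g\le G/4$. Let $H_g$ be the Huber function with $H_g(0)=0$ and $H_g'(\zeta)=\min\{b\zeta,g\}$ for $\zeta\ge0$. It satisfies
$$\tfrac12\min\{b\zeta^2,g\zeta\}\le H_g(\zeta)\le g\zeta.$$
Let $\Pi_j$ project $\xi$ onto the coordinates $U$ with $j\notin U$. Define
$$f(w,j)=\phi(s)-na\,v_j-\epsilon V(v,\xi)-H_g(\|\xi\|)+H_{G/4}(\|\Pi_j\xi\|).$$
We take $\epsilon=\min\{1,(\beta-b)/C_2\}$ unless stated otherwise.

The function $\phi$ will satisfy $0<\phi(s_0)\le1$ and $|\phi'|\le G/4$, and $\phi'$ will be $\beta$-Lipschitz. Along the solution of $s'=-\phi'(s)$ from $s_0$, it will also satisfy
$$|\phi'(s)|\ge k\,\phi(s)^{2\theta-1}\qquad\text{while }\phi(s)>0.\tag{9}$$

For $n\ge C_2$, summing the gradient bounds of the five terms gives $\|\nabla f\|\le G$. Both Huber functions of $\xi$ are convex with $b$-Lipschitz gradients, so their difference has a $b$-Lipschitz gradient. The variable $s$ is separate from the others, and $b+C_2\epsilon\le\beta$. Thus Assumption 2.2 holds on the whole parameter space.

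To obtain the form in (1), encode $j$ by $x=e_j$ and add a parameter $\alpha$ with $\alpha_j^{(0)}=10rj$. Let $\Psi(t,w)=f(w,j)$ for $|t-10rj|\le3r$, interpolating smoothly between these intervals. The flow does not move $\alpha$.

**The dynamics.** Fix a sample $S$ with distinct inputs, and let $\bar f=\frac1n\sum_{j\in S}f(\cdot,j)$. Consider gradient flow on $\bar f$, with time variable $\tau$. Direct differentiation shows that it has the form $(s,\mu\mathbf 1_S,\zeta e_S)$, where $s'=-\phi'(s)$ and
$$\mu'=a\Big(1+\frac\epsilon n\chi'(\mu/a)\tanh(\zeta/a)\Big),\qquad \zeta'=\epsilon a\,\chi(\mu/a)\operatorname{sech}^2(\zeta/a)+\min\{b\zeta,g\}.$$
In particular, $a\le\mu'\le2a$ and $0\le\zeta'\le a+g$.

For $\tau\ge3$ we have $\chi(\mu/a)=1$. Since $\operatorname{sech}^2(1)>1/3$, it follows that $\zeta(4)\ge\epsilon a/3$. Therefore
$$\zeta(\tau)\ge\min\Big\{\frac gb,\ \frac{\epsilon a}3e^{b(\tau-4)}\Big\}\qquad(\tau\ge4).\tag{10}$$

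Along this curve, all training predictions have the common value
$$F=\phi(s)-na\mu-\epsilon a^2\chi(\mu/a)\tanh(\zeta/a)-H_g(\zeta)\le\phi(s).$$
As $\mu\ge a\tau$, the value $F$ decreases to zero at a finite time $\tau_*$.

On the curve, $\nabla\mathcal L_n=F\,\nabla\bar f$. So gradient flow on $\mathcal L_n$ traverses the same curve with $d\tau/dt=F$, and $\tau\uparrow\tau_*$ as $t\to\infty$. By (9),
$$\|\nabla\mathcal L_n\|\ge F|\phi'(s)|\ge kF^{2\theta}=c\,\mathcal L_n^\theta.$$
Hence $S\in\mathcal A$.

At any $j\notin S$, the prediction is $F+na\mu+H_{G/4}(\zeta)$. We conclude that
$$\mathfrak R_n\ge\tfrac12\min\{1,E_*\},\qquad E_*=na\,\mu(\tau_*)+H_{G/4}(\zeta(\tau_*)).\tag{11}$$

### C.3 Lower Bounds

**The rate $1/n$, for every $\theta$.** Take $\epsilon=0$, $s_0=0$ and $\phi(s)=1-ks$, with any admissible $b$ and $g$. Then $\zeta\equiv0$ and $F=1-(k^2+na^2)\tau$. Thus
$$E_*=\frac{na^2}{k^2+na^2}=\Theta(1/n).$$
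This completes part 1, and also part 2 when $\kappa\le1/2$.

**Part 2 for $\kappa>1/2$.** Here $\kappa=\beta/k^2$. Let $\phi(s)=k^2s^2/4$ for $|s|\le2/k$, continued affinely as a $C^1$ function. Take $s_0=2/k$, $g=G/4$ and any fixed $b<\beta$. Then $\phi'$ has Lipschitz constant $k^2/2\le\beta$, (9) holds with equality, and $\phi(s(\tau))=e^{-k^2\tau}$.

If $\tau_*\ge4$, then $F(\tau_*)=0$ and (10) give
$$e^{-k^2\tau_*}\ge H_g(\zeta(\tau_*))\ge c_1\min\{1,n^{-2}e^{2b\tau_*}\},$$
where $c_1>0$ does not depend on $n$. In all cases, therefore, $(2b+k^2)\tau_*\le2\log n+O(1)$.

Using $F(\tau_*)=0$ once more,
$$E_*\ge e^{-k^2\tau_*}-a^2=\Omega\big(n^{-2k^2/(2b+k^2)}\big).$$
The claim follows because $b<\beta$ was arbitrary.

**Parts 3 and 4.** For $\phi_0\in(0,1]$, take $g=k\phi_0^{2\theta-1}$, $s_0=0$ and $\phi(s)=\phi_0-gs$. Then (9) holds. Put $\tau_0=\phi_0/g^2=\phi_0^{3-4\theta}/k^2$, and suppose that
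$$\tau_0\ge\frac{20\log n}b+42,\qquad na^2\le g^2,\qquad \frac{3g}{b\epsilon a}\le n^2.\tag{12}$$

The second condition gives $\zeta'\le2g$. The equation $F(\tau_*)=0$ then gives
$$\phi_0\le g^2\tau_*+2na^2\tau_*+a^2+2g^2\tau_*\le g^2(5\tau_*+1).$$
By (10) and the third condition, $\zeta$ reaches $g/b$ by time $4+2\log n/b$. After that, $\zeta'\ge g$. Hence
$$\zeta(\tau_*)\ge g\Big(\frac{\tau_0-1}5-4-\frac{2\log n}b\Big)\ge\frac{g\tau_0}{10}=\frac{\phi_0^{2-2\theta}}{10k}.\tag{13}$$

For part 3, take $b=\beta/2$, and choose $\phi_0$ to give equality in the first condition of (12). Then $\phi_0=\Theta((\log n)^{-1/(4\theta-3)})$, and the other two conditions hold for large $n$. By (11) and (13), $\mathfrak R_n=\Omega(\phi_0^{4-4\theta})$, as claimed.

For part 4, take $\phi_0=1$ and $b=\log n$. Then $\tau_0=k^{-2}\ge200$, so (12) holds for large $n$. By (13), $\zeta(\tau_*)\ge1$. Hence $E_*\ge G/8$ for large $n$, and (11) finishes the proof. ∎

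**Remark C.1.** In part 3, overfitting already occurs at time $t=4/g^2$, which is polylogarithmic in $n$. Indeed, $dF/d\tau\le-g^2$ implies $F\le e^{-4}\phi_0$ at that time, and then $\tau_*-\tau\le e^{-4}\tau_0$. By (13) and $\zeta'\le2g$, we have $\zeta\ge g\tau_0/20$. The gap in squared loss is therefore at least a fixed negative power of $\log n$.

For large $n$, all predictions along the path lie in $[0,1]$. Flattening the loss smoothly outside $[-1,1]$ makes it bounded, Lipschitz and smooth in $w$ without changing the example. So these three properties do not imply a dimension-free gap of order $\sqrt{t/n}$.

## D Proof of Proposition 3.1

On $\mathcal B$ we have $\|W_k\|_{\rm op}\le b$, so $\|h_k\|\le b^k$. Differentiate along a line of unit speed in parameter space, and write $a_k=W_kh_{k-1}$. Then
$$\|\dot h_k\|\le\|\dot a_k\|\le\|h_{k-1}\|+b\|\dot h_{k-1}\|,\qquad \|\ddot h_k\|\le\|\dot a_k\|^2+2\|\dot h_{k-1}\|+b\|\ddot h_{k-1}\|.$$
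By induction, the first recursion gives $\|\dot a_k\|\le kb^{k-1}$. The second then gives $\|\ddot h_k\|\le k^3b^{2k}$, because $k^2+2(k-1)+(k-1)^3\le k^3$ for every integer $k\ge1$. Taking $k=K$ bounds the gradient and the Hessian of $f$. ∎
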